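# THE PRICE OF INDEPENDENT MESSAGES IN SHUFFLED SUMMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The shuffled protocol for real sums can be analyzed by a tensor product of trade-off functions because the $r$ messages of a user are independent given the user's input. We ask how much accuracy this independence costs. We prove that, for fixed $r$ and any fixed nontrivial $f$-differential privacy guarantee, every protocol with $r$ independent messages has mean squared error $\Omega(n^{1/3^r})$ on $n$ users. The bound holds for every encoder and analyzer, even if the messages are independent at only one input value. It was previously known for $r=1$, and its exponent is optimal for every $r$. For bounded error under $(\epsilon,\delta)$-differential privacy, $(1+o(1))\log_3\log n$ independent messages are necessary and sufficient. Under exact Gaussian differential privacy the number is $\Theta(\log\log n)$.

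## 1 INTRODUCTION

The accuracy of a differentially private sum depends on whom the users trust. For $n$ numbers in $[0,1]$ and fixed privacy parameters, a trusted curator attains constant mean squared error (MSE), while users who trust nobody incur MSE of order $n$. In the *shuffled model* (Bittau et al., 2017; Cheu et al., 2019), users trust only a channel that mixes their messages. Accuracy then depends on the number $r$ of messages per user.

Cheu et al. (2019) came close to the curator's accuracy by writing each input in unary with $r\approx\sqrt n$ bits and randomizing each bit. For one message, Balle et al. (2019) showed that the optimal MSE is of order $n^{1/3}$. Balle et al. (2020) randomized $r$ digits separately and obtained MSE $O(r^3n^{1/3^r})$, as well as $O((\log\log n)^2)$ with $O(\log\log n)$ messages. A second family of protocols reaches constant MSE with a constant number of messages, in the worst case or on average. It uses secret sharing (Ishai et al., 2006; Balle et al., 2020; Ghazi et al., 2020b) or noise messages that cancel (Ghazi et al., 2021).

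The first family is attractive because it can be analyzed one message at a time. Chen & Long (2021) use this to study the unary protocol under $f$-differential privacy (Dong et al., 2019), where composition is described exactly by a tensor product. The structure behind their analysis is that *a user's messages are independent given the input*. Exact composition removes the loss in combining the per-message guarantees. This leaves a different question: what is lost by having independent messages in the first place?

Earlier lower bounds do not answer it. Those of Ghazi et al. (2020a), Ghazi et al. (2020b) and Asi et al. (2024) for multiple messages concern pure privacy, secure summation and high dimension, respectively. The single-message argument of Balle et al. (2019) allows the analyzer to see the unshuffled reports, and this concession is fatal at $r=3$. Indeed, a user can send three copies of a finely rounded input, each replaced by noise with probability $O(n^{-1/2})$. An analyzer who knew which copies belong together would take medians and obtain constant MSE.

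We prove that independence forces MSE $\Omega(n^{1/3^r})$, and we give protocols that match the resulting bound on the number of messages. Thus the recursive protocol of Balle et al. (2020) is optimal in its class, and dependence between messages is essential to the second family.

Section 2 sets up the model. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 PRELIMINARIES

Datasets in $[0,1]^n$ are *neighbors* if they differ in one coordinate. Logarithms are natural unless a base is shown.

**Definition 2.1** (Dwork et al., 2006). *A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two neighbors satisfy $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$.*

**Definition 2.2** (Dong et al., 2019). *Let $T(P,Q)(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $Q$. A mechanism is $f$-DP if $T(P,Q)\ge f$ for all neighbors. It is $\mu$-GDP if this holds with $f=T(\mathcal N(0,1),\mathcal N(\mu,1))$.*

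**Theorem 1** (Dong et al., 2019). *A composition of $\mu_j$-GDP mechanisms is $(\sum_j\mu_j^2)^{1/2}$-GDP. A mechanism is $\mu$-GDP if and only if it is $(\epsilon,\delta_\mu(\epsilon))$-DP for all $\epsilon\ge0$, where $\delta_\mu(\epsilon)$ is the least valid $\delta$ for the pair $\mathcal N(0,1),\mathcal N(\mu,1)$.*

Our lower bound needs only a weak consequence of these guarantees. Call a mechanism *$\tau$-private* if its output laws on neighbors are within total variation distance $\tau$. Every trade-off function $f\not\equiv0$ gives some $\tau<1$, and so does $(\epsilon,\delta)$-DP with $\delta<1$. For $\mu$-GDP one may take $\tau=2\Phi(\mu/2)-1\le\mu/2$.

**Definition 2.3.** *An $r$-message protocol consists of a countable message set $\mathcal Y$, probability mass functions $p_x$ on $\mathcal Y^r$ that are measurable in $x\in[0,1]$, and a possibly randomized analyzer $A$. The users independently draw their messages from $p_{x_1},\dots,p_{x_n}$. The* view *is the multiset of all $nr$ messages. Privacy refers to the view, and*
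$$\mathrm{MSE}=\sup_{x_1,\dots,x_n}\mathbb E\Big(A(\text{view})-\sum_i x_i\Big)^2 .$$

Separate shufflers are included by tagging the messages. Protocols with at most $r$ messages are included by padding with a null symbol.

**Definition 2.4.** *A protocol is* independent at $x$ *if $p_x$ is a product of $r$ distributions on $\mathcal Y$. It is a* product protocol *if it is independent at every $x$.*

The protocol $P^{\mathbb R}_{n,\lambda,r}$ studied by Chen & Long (2021) is a product protocol, since its encoder has at most one random bit. So is every parallel composition of $r$ single-message protocols.

## 3 MAIN RESULT

### 3.1 Independent Messages: Lower Bound

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Consider a $\tau$-private $r$-message protocol with $0<\tau<1$, and put $c=\big(\frac{1-\tau}{2r}\big)^{Cr^2}$.*

*(a) If the protocol is independent at some input $x_0$, then*
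$$\mathrm{MSE}\ge c\,n^{1/3^r}.$$

*(b) If it is a product protocol and $n\tau^2\ge1$, then*
$$\mathrm{MSE}\ge c\,\tau^{-2}(n\tau^2)^{1/3^r}.$$

The analyzer need not be linear or unbiased. Taking $\tau=\mu/2$ gives the Gaussian form.

**Corollary 3.1.** *If $\mu\le1$ and $n\mu^2\ge4$, every $\mu$-GDP product protocol with $r$ messages has*
$$\mathrm{MSE}\ge(4r)^{-Cr^2}\mu^{-2}(n\mu^2)^{1/3^r}.$$

Theorem 2 is proved in Appendix B. Informally, averaging the analyzer over all users but one gives a decoder that recovers an input from its $r$ messages. Privacy requires that users holding $x_0$ sometimes produce these messages too. By independence, their stray messages cannot cancel, so MSE $V$ leaves room for only about $V/t^2$ message patterns that move the decoder by $t$. If the patterns read so far distinguish $M$ values, the next one must act at scale $1/M$. It can therefore raise $M$ to at most about $VM^3$. This cubing produces the exponent $1/3^r$.

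### 3.2 Independent Messages: Matching Protocols

Algorithm 1 is the recursive protocol of Balle et al. (2020), with its parameters left free. Write $M_j=k_1\cdots k_j$ and $M_0=1$.

> **Algorithm 1: Randomized digits**
>
> **Parameters:** integers $k_1,\dots,k_m\ge2$ and rates $\Lambda_j$ with $\gamma_j=(k_j+1)\Lambda_j/n\le1/2$.
>
> **User:** Write $x=\sum_j d_j/M_j+\rho/M_m$ with $d_j\in\{0,\dots,k_j-1\}$ and $\rho\in[0,1]$. Add $\mathrm{Ber}(\rho)$ to $d_m$. Independently for each $j$, with probability $\gamma_j$, replace $d_j$ by a uniform element of $\{0,\dots,k_j\}$. Send the result with tag $j$.
>
> **Analyzer:** Let $z_j$ be the sum of the messages tagged $j$. Return $\sum_j\dfrac{z_j-n\gamma_jk_j/2}{(1-\gamma_j)M_j}$.

Our GDP analysis of Algorithm 1 loses a squared logarithm. To avoid this loss on the leading digits, we run the Boolean protocol of Cheu et al. (2019) on a padded input.

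> **Algorithm 2: A padded bit**
>
> **Parameter:** a rate $\Lambda$ with $p=\Lambda/n\le1/4$.
>
> **User:** On input $b\in\{0,1\}$, flip each of the bits $b,0,1$ independently with probability $p$, and send all three.
>
> **Analyzer:** If $z$ ones are received, return $(z-n-np)/(1-2p)$.

The padding makes the noise two-sided, as in Ghazi et al. (2020a) and the Skellam mechanism of Agarwal et al. (2021). We also borrow from Ghazi et al. (2020a) the idea of giving larger privacy budgets to more significant digits.

**Theorem 3.** *Let $0<\mu\le1$ and $\nu=n\mu^2$. There are unbiased product protocols with the following guarantees, where the implied constants are absolute.*

*(a) For each $r$ and all $\nu\ge\nu_0(r)$: $\mu$-GDP, $r$ messages, and MSE $O(r^2\mu^{-2}\nu^{1/3^r}\log^2\nu)$.*

*(b) For all sufficiently large $\nu$: $\mu$-GDP, $O(\log\log\nu)$ messages, and MSE $O(\mu^{-2})$.*

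*(c) For fixed $\epsilon\in(0,1]$, $\delta\in(0,1)$ and all sufficiently large $n$: $(\epsilon,\delta)$-DP, at most $\log_3\log n+O(1)$ messages, and MSE $O(\epsilon^{-2}\log(2/\delta))$.*

The proof is in Appendix C. Part (b) matches the error of the central Gaussian mechanism up to a constant. Part (c) removes the factor $(\log\log n)^2$ from the bound of Balle et al. (2020).

**Corollary 3.2.** *Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Among product protocols:*

1. *For fixed $r$, the optimal MSE under $(\epsilon,\delta)$-DP is $\Theta(n^{1/3^r})$.*
2. *For every sufficiently large constant $V$, the least number of messages giving $(\epsilon,\delta)$-DP and MSE at most $V$ is $(1+o(1))\log_3\log n$.*
3. *For every sufficiently large constant $V$, the least number giving $\mu$-GDP and MSE at most $V/\mu^2$ is $\Theta(\log\log(n\mu^2))$, uniformly over $\mu\le1$ as $n\mu^2\to\infty$.*

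*Proof.* The upper bounds are the $O(r^3n^{1/3^r})$ bound of Balle et al. (2020), Theorem 3(c) and Theorem 3(b). The first lower bound is Theorem 2(a). For the others, take logarithms in Theorem 2(a) or Corollary 3.1. With $\nu=n$ or $\nu=n\mu^2$, this gives $3^{-r}\log\nu=O(r^2\log(4r))$. Hence $r\ge(1-o(1))\log_3\log\nu$. □

## 4 CONCLUSION AND DISCUSSION

Each additional independent message takes the cube root of the optimal error, and no choice of encoder, analyzer or privacy accounting does better. For large $n$, a private protocol with bounded error and a bounded number of messages must have dependent messages at *every* input. The lower bound also extends to inputs in $[0,1]^d$, with exponent $(d/(d+2))^r$ (Remark B.5).

The results concern one-round protocols in which all users run the same randomizer with private coins. They are asymptotic, and we have not optimized the constants. For fixed $r$ under exact GDP, our upper and lower bounds differ by a factor $\log^2(n\mu^2)$, which we leave open.

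# APPENDIX

## A HOEFFDING DECOMPOSITION

We use the following standard fact (Hoeffding, 1948; Efron & Stein, 1981). Let $Z$ be a square-integrable function of finitely many independent variables $\zeta_i$. For a set $S$ of indices, define
$$Z_S=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\,\mathbb E[Z\mid\zeta_I].$$
Then $Z_S$ depends only on $\zeta_S$, and
$$\mathbb E[Z\mid\zeta_T]=\sum_{S\subseteq T}Z_S,\qquad \sum_S\mathbb EZ_S^2=\mathbb EZ^2 .$$
In particular, $\sum_i\operatorname{Var}(\mathbb E[Z\mid\zeta_i])\le\mathbb EZ^2$.

## B PROOF OF THEOREM 2

Let $V$ be the MSE, which we may assume finite. Replacing $A$ by its mean given the view, we may also assume that $A$ is deterministic.

For $\tau>1/4$, part (b) follows from (a) after enlarging $C$. So in (b) we assume $\tau\le1/4$. Put $\nu=n$ in case (a) and $\nu=n\tau^2$ in case (b). Then $1\le\nu\le n$, and in both cases our goal is
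$$V\ge c\,(n/\nu)\,\nu^{1/3^r}.\tag{1}$$

Consider neighbors with sums $s$ and $s+1$. Their view laws share mass at least $1-\tau$, and $(A-s)^2+(A-s-1)^2\ge1/2$. Hence $V\ge(1-\tau)/4$. The right side of (1) is at most $cn$, so this settles the case $n<12r^2$. From now on $n\ge12r^2$. Set
$$\eta=\frac{1-\tau}{16},\qquad\theta=\frac{\eta}{nr^2},\qquad L=\frac{r^2\nu}{\eta^2},\qquad N=\Big\lfloor\frac n3\Big\rfloor\ge\frac n4 .$$

Call users with input $x_0$ *reference users*. Write $p_{x_0}=q_1\otimes\dots\otimes q_r$ and $q(y)=\max_lq_l(y)$. The *type* of a message $y$ is the least $l$ with $q_l(y)=q(y)$.

Form a graph on $[r]$ by joining distinct $j,l$ when $\sum_y\min(q_j(y),q_l(y))\ge\theta$. A vector $\kappa\in[r]^r$ is *balanced* if every connected component $\mathcal C$ contains exactly $|\mathcal C|$ of its entries, counted with multiplicity.

Let $p_{x,S}$ be the marginal of $p_x$ on $S\subseteq[r]$. A tuple $y\in\mathcal Y^r$ is *covered for $x$* if its vector of types is balanced and
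$$p_{x,S}(y_S)\le L^{|S|}\prod_{j\in S}q(y_j)\quad\text{for all nonempty }S\subseteq[r].\tag{2}$$

The first claim is a multi-message analogue of the observation of Cheu et al. (2019) that single-message shuffled privacy implies weak local privacy.

**Claim B.1.** *For every $x$, a tuple $Y\sim p_x$ is covered for $x$ with probability at least $\eta$.*

*Proof.* We compare $n$ reference users with the neighboring dataset in which one user holds $x$ and sends $Y$.

A draw from $q_j$ has type $l$ with probability at most $\sum_y\min(q_j(y),q_l(y))$. Call the $j$th message of a reference user *misplaced* if its type is outside the component of $j$. In either dataset, the probability that some reference message is misplaced is at most $nr^2\theta=\eta$.

Let $E_1$ be the event that, for some component $\mathcal C$, the number of messages with type in $\mathcal C$ differs from $n|\mathcal C|$. If nothing is misplaced, $E_1$ fails in the first dataset. In the second it then occurs exactly when $Y$ is unbalanced.

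*Case (a).* Let $\mathcal B_S$ be the set of $y_S$ violating (2). Then $\sum_{y_S\in\mathcal B_S}\prod_jq(y_j)\le L^{-|S|}$. Let $E_2$ be the event that, for some nonempty $S$, some $|S|$ messages of the view form an element of $\mathcal B_S$ in some order. In the first dataset all messages are independent, with mass functions at most $q$. Therefore
$$\mathbb P(E_2)\le\sum_{S\ne\emptyset}(nr/L)^{|S|}=(1+\eta^2/r)^r-1\le\eta .$$
So $E_1\cup E_2$ has probability at most $2\eta$ in the first dataset, and at least $\mathbb P(Y\text{ not covered})-\eta$ in the second. Privacy gives $\mathbb P(Y\text{ not covered})\le\tau+3\eta\le1-\eta$.

*Case (b).* Privacy applied to $E_1$ gives $\mathbb P(Y\text{ unbalanced})\le\tau+2\eta$. Let
$$\mathcal B=\bigcup_j\{y:p_{x,\{j\}}(y)>Lq(y)\},$$
so that $\sum_{y\in\mathcal B}q(y)\le r/L$. Let $\xi$ count the messages in $\mathcal B$ sent by the $n-1$ unchanged users. Let $\xi_0$ and $\xi_x$ be the remaining user's counts in the two datasets. Then $\mathbb E\xi_0\le r^2/L=\eta^2/\nu$. Since $\xi$ is a sum of independent indicators, $\operatorname{Var}\xi\le\mathbb E\xi\le\eta^2/\tau^2$.

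Let $k$ be a mode of $\xi$ and $\pi=\mathbb P(\xi=k)$. Adding an independent uniform variable on $[0,1]$ to $\xi$ gives a density bounded by $\pi$, and such a density has variance at least $1/(12\pi^2)$. Hence $\pi^{-2}\le1+12\eta^2/\tau^2$. Moreover,
$$\mathbb P(\xi+\xi_x>k)\ge\mathbb P(\xi>k)+\pi\,\mathbb P(\xi_x\ge1),$$
$$\mathbb P(\xi+\xi_0>k)\le\mathbb P(\xi>k)+\pi\,\mathbb E\xi_0 .$$
Privacy now gives $\mathbb P(\xi_x\ge1)\le\tau/\pi+\eta^2\le\tau+4\eta$. If $\xi_x=0$, then (2) holds because $p_x$ is a product. Thus $\mathbb P(Y\text{ not covered})\le2\tau+6\eta\le7/8\le1-\eta$. □

Let $X$ be uniform on $[0,1]$ and $Y\sim p_X$. By Claim B.1 there is a balanced $\kappa$ for which the event
$$\mathcal G=\{Y\text{ is covered for }X\text{ and has type vector }\kappa\}$$
has probability at least $g:=\eta r^{-r}$. Fix this $\kappa$. Define product measures $w_S(y_S)=\prod_{j\in S}Lq_{\kappa_j}(y_j)$, with $w_\emptyset=1$. By (2),
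$$\mathbb P(\mathcal G,\ Y_S=y_S\mid X=x)\le w_S(y_S)\quad\text{for all }x,\ S,\ y_S.\tag{3}$$

For measures on multisets, juxtaposition will denote convolution under multiset union. This operation is commutative and preserves pointwise inequalities. Regard each $q_l$ as a law on singletons, and put
$$U=q_1\cdots q_r,\qquad K=q_{\kappa_1}\cdots q_{\kappa_r}.$$
Thus $U^k$ is the law of the pooled messages of $k$ reference users. The next claim handles the possibility that $K\ne U$, which arises because a single shuffler lets messages in different positions hide one another.

**Claim B.2.** *Let $a=(\eta/(16r^4))^{r^2}$. There is a probability measure $\Xi$ with $a\Xi\le U^{N+1}$ and $a\Xi\le KU^N$.*

*Proof.* Since $\kappa$ is balanced, it can be reached from a permutation of $(1,\dots,r)$ in $s\le r^2$ steps, where step $i$ replaces an entry $l_i$ by an adjacent vertex $l_i'$. Let $b=\lfloor N/r^2\rfloor-1$. As $s(b+1)\le N$, there is a monomial $F$ in $q_1,\dots,q_r$ such that
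$$U^{N+1}=F\prod_{i=1}^s q_{l_i}^{\,b+1}q_{l_i'}^{\,b},\qquad KU^N=F\prod_{i=1}^s q_{l_i}^{\,b}q_{l_i'}^{\,b+1}.$$

For adjacent $l,l'$, choose a measure $\omega\le\min(q_l,q_{l'})$ of mass $\theta$. By the binomial theorem, both $q_l^{\,b+1}q_{l'}^{\,b}$ and $q_l^{\,b}q_{l'}^{\,b+1}$ dominate
$$(b+1)\,\omega\,(q_l-\omega)^b(q_{l'}-\omega)^b .$$
The mass of this measure is $(b+1)\theta(1-\theta)^{2b}\ge\frac{n}{8r^2}\cdot\theta\cdot\frac12=\frac{\eta}{16r^4}$. Convolve these $s$ measures with $F$ and normalize to obtain $\Xi$. □

We next extract a decoder by averaging the analyzer over the other users, as Asi et al. (2024) do for unbiased protocols. The additional property (5) is where we use that the analyzer cannot link messages.

**Claim B.3.** *Let $H=(4r^3/\eta^2)^r\,\nu V/(an)$. There are a function $D$ and functions $D_S$, $S\subseteq[r]$, such that $D(y)=\sum_SD_S(y_S)$ on the support of $w_{[r]}$, and*
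$$\mathbb E(D(Y)-X)^2\le H/\nu,\tag{4}$$
$$\sum_{y_S}D_S(y_S)^2\,w_S(y_S)\le H\quad\text{for all }S\ne\emptyset.\tag{5}$$

*Proof.* Since $N\ge r$, the quotient $U^N/K$ is a monomial with nonnegative exponents. Let $W$ be a random multiset with law $\Omega=\Xi\,(U^N/K)$. Claim B.2 gives
$$a\,\Omega\le U^{2N},\qquad a\,K\Omega=a\,\Xi\,U^N\le U^{2N+1}.\tag{6}$$

Let $n'=n-2N\ge n/3$. Take independent copies $(X^i,Y^i)$ of $(X,Y)$ for $i\le n'$, independent of $W$. For $y\in\mathcal Y^r$, put
$$Z(y)=A(y\cup Y^2\cup\dots\cup Y^{n'}\cup W)-\sum_{i=2}^{n'}X^i-2Nx_0 .$$

If $W$ had law $U^{2N}$, then $Z(Y^1)-X^1$ would be the protocol's error on a random dataset. By (6), its second moment is therefore at most $V/a$. Let $z$ be its mean, and define $D(y)=\mathbb EZ(y)-z$ wherever this expectation exists. By symmetry,
$$\mathbb E[Z(Y^1)-X^1\mid X^i,Y^i]=z+D(Y^i)-X^i\quad\text{for every }i\le n'.$$
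Appendix A gives $\mathbb E(D(Y)-X)^2\le V/(an')\le H/\nu$. This is (4).

Now take an independent $Y^*\sim q_{\kappa_1}\otimes\dots\otimes q_{\kappa_r}$ and put $Z^*=Z(Y^*)-x_0$. The multiset $Y^*\cup W$ has law $K\Omega$. If it had law $U^{2N+1}$, then $Z^*$ would again be the protocol's error. So (6) gives $\mathbb E(Z^*)^2\le V/a$.

We may realize $Y^*\cup W$ as a sample from $\Xi$ together with $rN$ independent messages, $N$ from each $q_l$, among which are the coordinates of $Y^*$. The variable $Z^*$ is symmetric in these $rN$ messages. For $S\ne\emptyset$, let $D_S(Y_S^*)$ be its Hoeffding component indexed by the messages $Y_j^*$, $j\in S$. Since $\mathbb E[Z^*\mid Y^*]=D(Y^*)+z-x_0$, the required expansion of $D$ holds with a suitable constant $D_\emptyset$.

Let $s_l=|\{j\in S:\kappa_j=l\}|$. The number of ways to choose $s_l$ of the draws from $q_l$, for every $l$, is
$$\prod_l\binom N{s_l}\ge(N/r)^{|S|}\ge\Big(\frac n{4r}\Big)^{|S|}.$$
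By symmetry, the corresponding Hoeffding components all have the same second moment. Hence $\mathbb ED_S(Y_S^*)^2\le(4r/n)^{|S|}V/a$. Multiplying by $L^{|S|}$ bounds the left side of (5) by
$$\Big(\frac{4r^3}{\eta^2}\cdot\frac\nu n\Big)^{|S|}\frac Va\le H,$$
because $1\le|S|\le r$ and $\nu\le n$. □

**Claim B.4.** *With $\Gamma=4r3^r/g$, we have*
$$H\ge\frac{g^2}{4^{r^2+r+2}\,\Gamma}\;\nu^{1/3^r}.$$

*Proof.* By (3), on $\mathcal G$ the tuple $Y$ lies almost surely in the support of $w_{[r]}$. All tuples below are taken in the corresponding supports. Define
$$\beta=\nu^{1/(2\cdot3^r)}\ge1,\qquad t_i=\sqrt{\Gamma H}\;\beta^{-3^{i-1}}\quad(1\le i\le r+1).$$
These thresholds are nonincreasing, and $t_{r+1}^2=\Gamma H/\nu$.

*Step 1: discard exceptional outcomes.* For $I\subsetneq S\subseteq[r]$ and $i\le r$, let
$$\Delta_{S,I,i}(y_I)=w_{S\setminus I}\big(\{y_{S\setminus I}:|D_S(y_S)|>t_i\}\big).$$
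By (3) and (5),
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\Delta_{S,I,i}(Y_I)\big]\le w_S(|D_S|>t_i)\le H/t_i^2 .$$
There are at most $r3^r$ triples $(S,I,i)$. Apply Markov's inequality to each of them and to (4). The total probability discarded is at most $(r3^r+1)/\Gamma\le g/2$. We obtain an event $\mathcal G'\subseteq\mathcal G$ of probability at least $g/2$ on which
$$|D(Y)-X|\le t_{r+1}\qquad\text{and}\qquad\Delta_{S,I,i}(Y_I)\le\Gamma H/t_i^2\ \text{ for all }S,I,i.$$

*Step 2: read the messages greedily.* On $\mathcal G'$, start with $T_0=\emptyset$. At step $i$, look for a set $S\not\subseteq T_{i-1}$ with $|D_S(Y_S)|>t_i$. If there is one, let $S_i$ be the first in a fixed order and put $T_i=T_{i-1}\cup S_i$. Otherwise stop. Each successful step adds an index, so the procedure stops at some step $i\le r+1$.

At that step, write $T=T_{i-1}$ and $\widehat X_T(y_T)=\sum_{S\subseteq T}D_S(y_S)$. At most $2^r-1$ terms of $D(Y)$ are omitted, each of size at most $t_i$. Therefore
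$$|X-\widehat X_T(Y_T)|\le2^rt_i.\tag{7}$$

*Step 3: bound the probability of each run.* Fix a possible complete run $(S_1,\dots,S_{i-1})$, and let $I_j=S_j\cap T_{j-1}$. If this run occurs, $Y_T$ belongs to the set $\mathcal E$ of all $y_T$ satisfying
$$|D_{S_j}(y_{S_j})|>t_j\quad\text{and}\quad\Delta_{S_j,I_j,j}(y_{I_j})\le\Gamma H/t_j^2\qquad(j<i).$$
To compute $w_T(\mathcal E)$, sum over the blocks $S_j\setminus I_j$ in decreasing order of $j$. Each block is absent from the conditions with smaller index, and its sum is at most $\Gamma H/t_j^2$. Thus
$$w_T(\mathcal E)\le\prod_{j<i}\frac{\Gamma H}{t_j^2}=\beta^{\,3^{i-1}-1}.$$
By (3) and (7), the probability that $\mathcal G'$ occurs with this run is at most
$$\sum_{y_T\in\mathcal E}w_T(y_T)\int_0^1\mathbf 1\{|x-\widehat X_T(y_T)|\le2^rt_i\}\,dx\le2^{r+1}t_i\,\beta^{\,3^{i-1}-1}=\frac{2^{r+1}\sqrt{\Gamma H}}\beta.\tag{8}$$

Padding each run with empty sets to length $r$ shows that there are at most $2^{r^2}$ runs. Hence $g/2\le2^{r^2+r+1}\sqrt{\Gamma H}/\beta$. Squaring proves the claim. □

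*Proof of Theorem 2.* Claim B.4 and the definition of $H$ give
$$V\ge a\Big(\frac{\eta^2}{4r^3}\Big)^r\frac{g^2}{4^{r^2+r+2}\,\Gamma}\cdot\frac n\nu\,\nu^{1/3^r}.$$
Each factor before $n/\nu$ is at least $\big(\frac{1-\tau}{2r}\big)^{O(r^2)}$. This proves (1). □

**Remark B.5.** For inputs in $[0,1]^d$ and squared Euclidean error, Claims B.1–B.3 hold with $X$ uniform on the cube and $D$ vector-valued. In the definitions of $\beta$ and $t_i$, replace $3$ by $\varrho=1+2/d$. Then $w_T(\mathcal E)\le\beta^{d(\varrho^{i-1}-1)}$, and the integral in (8) is at most $(2^{r+1}t_i)^d$. So the bound in (8) is raised to the power $d$. Since $\min(1,u^d)\le u$, Theorem 2 follows with $(d/(d+2))^r$ in place of $1/3^r$. For $r=1$, this is the exponent of Asi et al. (2024).

## C PROOF OF THEOREM 3

For an ordered pair of laws $P,Q$ with the same support, let $\ell=\log(dQ/dP)$. Put $C_0=10^7$.

**Claim C.1.** *Let $0<\mu\le1$. If $Q(\ell>t)\le3e^{-C_0t^2/\mu^2}$ for all $t\ge0$ and all ordered pairs of neighbors, then the mechanism is $\mu$-GDP.*

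*Proof.* The least valid $\delta$ at level $\epsilon$ is
$$\int_\epsilon^\infty e^{\epsilon-t}Q(\ell>t)\,dt\le\frac{3\sqrt\pi\,\mu}{2\sqrt{C_0}}\,e^{-C_0\epsilon^2/\mu^2}\le\frac\mu{1000}\,e^{-\epsilon^2/\mu^2}.$$
For the Gaussian pair, $\ell\sim\mathcal N(\mu^2/2,\mu^2)$ under $Q$. Restrict the same integral to $[\epsilon,\epsilon+\mu]$ and write $\varphi$ for the standard normal density. This gives
$$\delta_\mu(\epsilon)\ge\frac\mu e\,\Phi\Big(-\frac\epsilon\mu-1\Big)\ge\frac\mu e\,\varphi\Big(\frac\epsilon\mu+2\Big)\ge\frac\mu{400}\,e^{-\epsilon^2/\mu^2}.$$
Now apply Theorem 1. □

**Claim C.2.** *Consider the shuffled messages of one digit in Algorithm 1, with rate $\Lambda$.*

*(i) For $0<\epsilon\le1$, they are $(\epsilon,\delta)$-DP if $\Lambda\ge48\epsilon^{-2}\log(2/\delta)$.*

*(ii) For $0<\mu'\le\mu\le1$ and $\nu=n\mu^2\ge e$, they are $\mu'$-GDP if $\Lambda\ge48C_0\log^2\nu/\mu'^2$.*

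*Proof.* We use the blanket argument of Balle et al. (2019). The DP inequalities are preserved under mixtures, so we may condition on the rounding. Let the changed user's digit be $d$ under $Q$ and $d'$ under $P$.

Reveal which other users replace their digit, say $s$ of them. Also reveal the histogram $h$ of their messages together with the changed user's message. The view is a function of this information. Given the revealed set, the probability of $h$ is a factor independent of $d$ times
$$\gamma+(1-\gamma)(k+1)h_d/(s+1).$$
Thus $e^\ell\le(k+1)/\gamma=n/\Lambda$, and $\ell>t\ge0$ implies $h_d>e^th_{d'}$.

For $t\le1$, the last inequality forces $h_d>\Lambda(1+t/3)$ or $h_{d'}<\Lambda(1-t/3)$. Each count can be coupled to within one of a $\mathrm{Bin}(n,\Lambda/n)$ variable. If $\Lambda t\ge12$, Chernoff bounds at relative deviation $t/4$ give
$$Q(\ell>t)\le2e^{-\Lambda t^2/48}.$$
If $\Lambda t<12$, the right side exceeds one, so the bound holds for all $t\le1$. This proves (i).

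In (ii), $\ell\le\log(n/\Lambda)\le\log\nu$. Using the bound at $t=1$ on the range $1\le t\le\log\nu$, we get $Q(\ell>t)\le2\exp(-\Lambda t^2/(48\log^2\nu))$ for every $t\ge0$. Claim C.1 applies. □

**Claim C.3.** *Algorithm 2 is unbiased and has variance at most $12\Lambda$. For $0<\mu'\le1$, it is $\mu'$-GDP if $\Lambda\ge128C_0/\mu'^2$.*

*Proof.* The number of ones has mean $n+np+(1-2p)\sum_ib_i$ and variance $3np(1-p)$. This gives the accuracy statement.

The padding contributes $n+B$ ones, where $B$ is the difference of two independent $\mathrm{Bin}(n,p)$ variables. By post-processing, it suffices to compare the law $P$ of $B+\mathrm{Ber}(p)$ with the law $Q$ of $B+\mathrm{Ber}(1-p)$. The reflection $k\mapsto1-k$ exchanges them, so one order suffices.

Put $v=p(1-p)$ and $\pi_k=\mathbb P(B=k)$. This sequence is symmetric and log-concave, with generating function $(1-2v+vz+v/z)^n$. Differentiating and comparing coefficients gives
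$$v(n-k+1)\pi_{k-1}=(1-2v)k\,\pi_k+v(n+k+1)\pi_{k+1}.$$
For $1\le k\le n/2$ we have $\pi_{k+1}\le\pi_k$, and hence
$$\frac{\pi_{k-1}}{\pi_k}\le1+\frac k{v(n-k+1)}\le1+\frac{4k}\Lambda .$$

The likelihood ratio
$$\frac{Q(k)}{P(k)}=\frac{p\pi_k+(1-p)\pi_{k-1}}{(1-p)\pi_k+p\pi_{k-1}}$$
is therefore at most $1$ for $k\le0$, at most $1+4k/\Lambda$ for $1\le k\le n/2$, and always at most $1/p$. We need only consider $0\le t<\log(1/p)$. Put $u=(e^t-1)/4$. Since $\Lambda u<n/4$, the inequality $\ell(k)>t$ implies $k>\Lambda u$.

For $0\le s\le1$ we have $\mathbb Ee^{sB}=(1+2v(\cosh s-1))^n\le e^{2\Lambda s^2}$. Take $s=\min(1,u/4)$ and use $u\ge\max(t/4,t^2/8)$. Then
$$Q(\ell>t)\le\mathbb P(B+1>\Lambda u)\le e^{1-\Lambda su/2}\le3e^{-\Lambda t^2/128}.$$
Claim C.1 completes the proof. □

*Proof of Theorem 3.* Both algorithms send independent messages, because the rounding affects only one message. In Algorithm 1, given the rounded digits, each message tagged $j$ has variance at most $\gamma_jk_j^2$. The estimator is unbiased. Adding the rounding variance gives
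$$\mathrm{MSE}\le\frac n{4M_m^2}+8\sum_{j=1}^m\frac{\Lambda_jk_j}{M_{j-1}^2}.\tag{9}$$

*Part (a).* Take $m=r$, $k=\lceil\nu^{1/3^r}\rceil$, $k_j=k^{3^{j-1}}$ and $\Lambda_j=48C_0r\log^2\nu/\mu^2$. For fixed $r$, we have $\gamma_j=O(\nu^{-2/3}\log^2\nu)$, which is at most $1/2$ for large $\nu$. Claim C.2(ii) and Theorem 1 give $\mu$-GDP. Since $M_j^2=k^{3^j-1}$, we have $k_j/M_{j-1}^2=k$ and $n/M_r^2\le k/\mu^2$. Substituting in (9) proves (a).

For the other two parts we use the following radices, given a large number $\nu$. Set $M_j=2^{3^j+2j-1}$ and stop at the first $m$ with $M_m\ge\sqrt\nu$. Then lower $k_m$ to $\lceil\sqrt\nu/M_{m-1}\rceil$. This gives
$$m\le\log_3\log\nu+O(1),\qquad M_m^2\ge\nu,\qquad k_j\le\lceil\sqrt\nu\rceil,\qquad\frac{k_j}{M_{j-1}^2}\le256\cdot16^{-j}.\tag{10}$$

*Part (c).* Use (10) with $\nu=n$, and take $\Lambda_j=48\cdot4^j\epsilon^{-2}\log(2^{j+1}/\delta)$. These rates are polylogarithmic in $n$, so $\gamma_j\le1/2$ for large $n$. By Claim C.2(i), digit $j$ is $(2^{-j}\epsilon,2^{-j}\delta)$-DP. Basic composition gives $(\epsilon,\delta)$-DP. By (9) and (10), the MSE is $O(\epsilon^{-2}\log(2/\delta))$.

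*Part (b).* Let $\nu=n\mu^2$, $J=\lceil\log_2\log\nu\rceil$ and $\mu_j^2=2^{-j-1}\mu^2$. Write
$$x=\sum_{j\le J}b_j2^{-j}+2^{-J}x',\qquad b_j\in\{0,1\},\quad x'\in[0,1].$$
Using distinct tags, send $b_j$ by Algorithm 2 with rate $128C_0/\mu_j^2$. Send $x'$ by Algorithm 1 with the radices (10) and rates $48C_0\log^2\nu/\mu_j^2$. All the probabilities $p$ and $\gamma_j$ tend to zero uniformly as $\nu\to\infty$, so these parameters are admissible.

By Claims C.2 and C.3, each of the two parts spends at most $\mu^2/2$ in Theorem 1. The protocol is therefore $\mu$-GDP. Combining the estimates with weights $2^{-j}$ and $2^{-J}$ gives
$$\mathrm{MSE}=O\Big(\sum_{j\le J}4^{-j}\mu_j^{-2}\Big)+4^{-J}\,O(\mu^{-2}\log^2\nu)=O(\mu^{-2}).$$
Each user sends $3J+m=O(\log\log\nu)$ messages. □
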